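\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of Honest Confidence Balls under Arbitrary Priors\\
and an Uncertain Gaussian Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fitted noise variance can absorb field variation that the prior omits. Credible sets may then fail although the model reproduces the law of the data. We determine, for every prior, how large a ball must be to restore coverage. The observation is a surjective linear image of the field in $\R^n$, plus white Gaussian noise with variance in $[s_-,s_+]$. Let $f$ be the observation density fitted with variance $s_+$. When the data follow $f$, the smallest squared radius for the noiseless observation is $\max_{s_-\le s\le s_+}\{ns-s^2\|\nabla\log f(y)\|^2\}$. This holds in distribution, up to an additive $O(s_+\sqrt n)$ and small exceptional probabilities. No number of repeated realisations improves on it. An explicit ball attains it and has finite-sample frequentist coverage at every field, whether or not the prior is right. For a known variance $\sigma^2$, frequentist coverage therefore costs only $O(\sigma^2\sqrt n)$ over the squared Bayes error. With one more logarithm, a randomised ball matches the error of any given estimator at all fields simultaneously. The results hold, with a corresponding remainder, in every quadratic norm on the part of the field that the operator sees.
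\end{abstract}

\section{Introduction}

A field $a$ is observed through $y=Ha+\varepsilon$, with white Gaussian noise of unknown variance. The prior and the noise variance are fitted to many such observations, and no true field is available to check the result.

\citet{gg2026} showed how this can go wrong for a prior confined to a fixed basis. The noise estimate takes up the omitted field energy, so field coverage falls while residual checks pass. Their sphericity test detects omitted energy that has structure. It leaves two questions open. A test that passes does not bound the field error, and a test that fails does not say how to repair the credible set.

We answer both for quadratic error and arbitrary priors, taking a pass to mean that the model fits the whole law of the observations. Write $\theta=Ha$. Let the fitted model have noise variance $s_+$ and posterior mean $m(y)$, and put
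\[
  \kappa=\frac{\|y-m(y)\|^2}{ns_+}.
\]
To leading order the model reports a squared error of $ns_+(1-\kappa)$. If the true noise variance can be anywhere below $s_+$, the smallest squared radius that keeps coverage is, to the same order,
\begin{equation}\label{eq:half}
  ns_+(1-\kappa)\quad\text{if }\kappa\le\tfrac12,
  \qquad\qquad
  \frac{ns_+}{4\kappa}\quad\text{if }\kappa\ge\tfrac12 .
\end{equation}
Below one half, the uncertainty about the noise costs nothing. Above one half, the squared radius must grow by the factor $1/\{4\kappa(1-\kappa)\}$. The prior enters only through $\kappa$. It may be Gaussian, discrete, heavy tailed or the output of a generative network.

We prove four results.
\begin{itemize}\itemsep2pt
\item When the noise is overestimated and the observation law is right, the fitted credible ball obeys a zero--one law in high dimension, with its threshold at $\kappa=1/2$ (Proposition~\ref{prop:absorb}).
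\item No procedure can guarantee an error below \eqref{eq:half} by more than order $s_+\sqrt n$, however many realisations it sees (Theorem~\ref{thm:lower}). The bound covers any interval of noise variances and any quadratic norm.
\item An explicit ball covers every fixed field at every noise variance in the interval. It attains the lower bound when the fitted observation law is right (Theorem~\ref{thm:upper}). As the number of realisations grows at fixed $n$, both that law and $s_+$ can be learned (Corollary~\ref{cor:learn}).
\item With known noise, the error of any measurable estimator is matched by the radius of a confidence ball at all fields simultaneously. The leading constant is one, and the remainder in squared radius is of order $\sigma^2\sqrt n\log n$ (Theorem~\ref{thm:any}).
\end{itemize}

The corresponding identities for mean squared error are classical (Section~\ref{sec:related}). Coverage needs control of the realised error, and a general posterior mean has no useful Lipschitz bound. Two tools replace such a bound. One is a concentration lemma for arbitrary posteriors. The other is a confidence inequality obtained by moving the observation along a short flow. Table~\ref{tab:status} lists the conditions behind each result.

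\begin{table}[t]
\caption{Conditions for each result. All assume white Gaussian noise and a quadratic norm. None restricts the prior.}
\label{tab:status}
\centering\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.28\textwidth}>{\raggedright\arraybackslash}p{0.16\textwidth}>{\raggedright\arraybackslash}p{0.46\textwidth}}
\toprule
result & status & further condition\\
\midrule
Prop.~\ref{prop:absorb}, absorption & \textsc{finite sample} & fitted and true observation laws agree\\
Thm.~\ref{thm:lower}, lower bound & \textsc{finite sample} & $H$ surjective; no constraint on the true field law\\
Thm.~\ref{thm:upper}(a), coverage & \textsc{finite sample} & noise variance in $[s_-,s_+]$\\
Thm.~\ref{thm:upper}(b), radius & \textsc{finite sample} & the data follow the fitted observation law\\
Cor.~\ref{cor:learn}, learned model & \textsc{asymptotic} radius & $N\to\infty$ at fixed $n$; coverage holds at every $N$\\
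Thm.~\ref{thm:any}, any estimator & \textsc{finite sample} & existence of a randomised ball; radius evaluated at variance $s_+$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}\label{sec:setup}

We observe $y=\theta+\varepsilon$ in $\R^n$, where $\theta=Ha$ and $\varepsilon\sim\Nor(0,sI_n)$ is independent of the field. The operator $H$ has full row rank, so every law of $\theta$ comes from some law of $a$. The variance $s$ lies in $\I=[s_-,s_+]$, where $0\le s_-\le s_+$ and $s_+>0$. Known noise is the case $s_-=s_+$.

The quantity of interest is $B\theta$, for a fixed nonzero matrix $B$. The choice $B=I_n$ gives the noiseless observation. The pseudoinverse $B=H^+$ gives the component of the field orthogonal to $\ker H$, which is the whole field when $H$ is invertible. Put
\[
  W=B^\top B,\qquad \langle x,x'\rangle_W=x^\top Wx',\qquad
  \tau=\tr W,\qquad \omega=\|W\|_F .
\]
Then $\omega\le\tau\le\sqrt n\,\omega$. Our leading terms scale with $\tau$, and the results are informative when $\tau/\omega$ is large. This ratio is $\sqrt n$ for $B=I_n$. It has the same order for $B=H^+$ when the singular values of $H$ decay polynomially.

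A ball $\{\theta:\|\theta-\hat\theta\|_W\le R\}$ is \emph{honest} at level $\alpha$ if it contains $\theta$ with probability at least $1-\alpha$, for every fixed $\theta\in\R^n$ and every $s\in\I$. Throughout, $0<\alpha\le1/2$ and $0<\delta<1$.

The \emph{fitted model} consists of any probability measure $\Pi$ on $\R^n$ and the noise variance $s_+$. It is fixed, or fitted to data independent of $y$. Let $f$ be the density of $\Pi*\Nor(0,s_+I_n)$, and define
\[
  v(y)=\nabla\log f(y),\qquad J(y)=\|v(y)\|_W^2,\qquad \kappa(y)=s_+J(y)/\tau .
\]
By Tweedie's formula the fitted posterior mean is $m=y+s_+v$. Hence $\kappa=\|y-m\|_W^2/(s_+\tau)$.

For $0\le s\le s_+$, let $\PP_s$ be the joint law under which
\begin{equation}\label{eq:family}
  \theta\sim\Pi*\Nor\big(0,(s_+-s)I_n\big),\qquad y\mid\theta\sim\Nor(\theta,sI_n).
\end{equation}
Here the fitted noise has absorbed field variance $s_+-s$. The observation has density $f$ under every $\PP_s$, so repeated realisations cannot distinguish these laws. Dividing characteristic functions shows that they are the only truths with observation density $f$ and noise variance at most $s_+$.

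\section{Absorption under an Arbitrary Prior}\label{sec:absorb}

We first state the concentration lemma in units where the noise variance is one. It also allows the extra noise that the flow of Section~\ref{sec:radius} will add.

Let $\theta$ have any law, and let $y\mid\theta\sim\Nor(\theta,C)$ with $C=I_n+tW$ and $t\ge0$. Define
\begin{equation}\label{eq:notation}
\begin{gathered}
  \xi=C^{-1}(\theta-y),\qquad v=\E[\xi\mid y],\qquad J=\|v\|_W^2,\qquad X=\langle\xi,v\rangle_W,\\
  S=\Var(X\mid y),\qquad h=\|\xi\|_W^2-\tr(WC^{-1}),\qquad b=(Wv)^\top C^{-1}Wv .
\end{gathered}
\end{equation}
Again $v$ is the gradient of the log density of $y$, and $\E[X\mid y]=J$. Since $\xi\sim\Nor(0,C^{-1})$, Gaussian moments and Jensen's inequality give
\begin{equation}\label{eq:moments}
  \E h=0,\qquad \E h^2\le2\omega^2,\qquad \E b\le\E\|Wv\|^2\le\omega^2,\qquad \E J^2\le3\tau^2 .
\end{equation}

\begin{lemma}[Posterior concentration at a threshold]\label{lem:conc}
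For every law of $\theta$ the following hold.

\textbf{(a)} $\E S\le3\tau\omega$.

\textbf{(b)} $\E[k(J)S]\le\omega/2+\omega^2\|k\|_\infty$ for every bounded continuous probability density $k$ on $\R$.

\textbf{(c)} Let $t=0$, and let $\xi'$ be a conditionally independent copy of $\xi$ given $y$. For every $j\in\R$,
\[
  \E\big[(\langle\xi,\xi'\rangle_W-j-2\omega)_+\,\one\{X\le j\}\big]\le3\omega .
\]
\end{lemma}

Appendix~\ref{app:conc} proves the lemma by Gaussian integration by parts. For $W=I_n$, part (a) controls $X-J$ on the scale $n^{3/4}$. Parts (b) and (c) concern one threshold at a time and reach the scale $\sqrt n$.

\begin{proposition}[Absorption law]\label{prop:absorb}
Let $0<s\le s_+$, put $\rho=s_+/s$, and let $D=(1-1/\rho)(2\kappa-1)$. Under $\PP_s$,
\begin{equation}\label{eq:absorb}
  \frac{\|\theta-m\|_W^2}{s_+\tau}=1-\kappa+D+\zeta,\qquad \E\zeta^2\le\frac{25\,\omega}{\tau}.
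\end{equation}
Let $\mathcal C$ be the smallest ball centred at $m$ with fitted posterior mass at least $1-\alpha$. For every $\eta>0$,
\[
  \PP_s(\theta\in\mathcal C,\ D\ge\eta)+\PP_s(\theta\notin\mathcal C,\ D\le-\eta)
  \le\frac{100\,\omega}{\alpha\eta^2\tau}.
\]
\end{proposition}

\begin{proof}
\emph{Error.} Apply \eqref{eq:notation} to $(\theta,y)/\sqrt s$ with $t=0$. In the original units, $\|\theta-y\|_W^2=s(\tau+h)$, and $X=\langle\theta-y,v\rangle_W$ has conditional mean $sJ$. Expanding the square gives
\[
  \|\theta-m\|_W^2=s\tau-2ss_+J+s_+^2J+sh-2s_+(X-sJ).
\]
This is \eqref{eq:absorb} with $\tau\zeta=h/\rho-2(X-sJ)$. By \eqref{eq:moments} and Lemma~\ref{lem:conc}(a), the $L^2$ norm of $\tau\zeta$ is at most $\sqrt2\,\omega+2\sqrt{3\tau\omega}\le5\sqrt{\tau\omega}$.

\emph{Coverage.} Take $s=s_+$ in \eqref{eq:absorb}. The squared radius of $\mathcal C$ is then seen to be $s_+\tau(1-\kappa+\zeta_\alpha)$, where $\zeta_\alpha(y)$ is the conditional $(1-\alpha)$ quantile of $\zeta$ under $\PP_{s_+}$. A quantile satisfies $\alpha\zeta_\alpha^2\le\E_{s_+}[\zeta^2\mid y]$. The law of $y$ does not depend on $s$, so $\E_s\zeta_\alpha^2\le25\omega/(\alpha\tau)$. Under $\PP_s$ the ball covers exactly when $D\le\zeta_\alpha-\zeta$. The two events in the statement are disjoint and each forces $|\zeta_\alpha-\zeta|\ge\eta$. Markov's inequality for $(\zeta_\alpha-\zeta)^2$ gives the bound.
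\end{proof}

Fix $\rho>1$ and let $\tau/\omega\to\infty$. Coverage tends to zero if $\kappa$ stays above $1/2$ by a fixed margin, and to one if it stays below by a fixed margin. The nominal level plays no part in the limit.

\section{The Smallest Honest Radius}\label{sec:radius}

Define
\begin{equation}\label{eq:V}
  \Lambda(j)=\max_{s\in\I}\,(s\tau-s^2j),\qquad V(y)=\Lambda\big(J(y)\big).
\end{equation}
The function $\Lambda$ is nonincreasing and $s_+^2$-Lipschitz. For $s_-=0$ and $W=I_n$, the quantity $V$ is \eqref{eq:half}.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\Pi$ and every $r>0$ there is a positive $s\in\I$ such that every estimator $\hat\theta$ satisfies
\[
  \PP_s\Big(V\ge r,\ \ \|\hat\theta-\theta\|_W^2\le r-40\,\delta^{-2}s_+\omega\Big)\le\delta .
\]
The estimator may use $\Pi$, $s$ and any data independent of $(\theta,y)$, including other realisations.
\end{theorem}

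\begin{proof}
Condition on the independent data, so that $\hat\theta$ is a function of $y$.

\emph{Choice of variance.} The set $\{j\ge0:\Lambda(j)\ge r\}$ is compact, because $\Lambda(j)\le\tau^2/(4j)$. If it is empty there is nothing to prove. Otherwise let $j_0$ be its largest element, and let $s$ attain the maximum in $\Lambda(j_0)$. Then $s>0$ and $r\le s\tau-s^2j_0$.

Divide $\theta$, $y$ and $\hat\theta$ by $\sqrt s$, and use the notation \eqref{eq:notation} with $t=0$. With $j=sj_0$, the event $V\ge r$ becomes $J\le j$, and $r/s\le\tau-j$. Let $e=\hat\theta-y$ in these units. The rescaled loss is
\[
  \|\xi-e\|_W^2=\tau+h-\Gamma,\qquad \Gamma=2\langle\xi,e\rangle_W-\|e\|_W^2 .
\]
Put $u=12\omega/\delta^2$, so that $3u+2\omega\le40\omega/\delta^2$. The event in the theorem lies in the union of
\[
  \{h\le-u\},\qquad \{J\le j,\ X>j+u\},\qquad
  A=\{X\le j+u,\ \Gamma\ge j+2u+2\omega\}.
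\]

\emph{The first two events.} The first has probability at most $2\omega^2/u^2$. For the second, take the density $k(x)=u/\{2(u+|x-j|)^2\}$. Chebyshev's inequality given $y$ and Lemma~\ref{lem:conc}(b) bound its probability by
\[
  \E\bigg[\frac{S\,\one\{J\le j\}}{(j+u-J)^2}\bigg]
  \le\frac2u\,\E[k(J)S]\le\frac\omega u+\frac{\omega^2}{u^2}.
\]
These two bounds sum to less than $\delta/2$.

\emph{The third event.} Let $\pi=\PP(A\mid y)$ and, where $\pi>0$, let $\bar\xi=\E[\xi\mid A,y]$. Then
\[
  \|\bar\xi\|_W^2\ge2\langle\bar\xi,e\rangle_W-\|e\|_W^2=\E[\Gamma\mid A,y]\ge j+2u+2\omega .
\]
Let $A'$ be the event $A$ with $\xi'$ in place of $\xi$. Conditional independence gives
\[
  \E\big[(\langle\xi,\xi'\rangle_W-j-u-2\omega)\one_A\one_{A'}\mid y\big]
  =\pi^2\big(\|\bar\xi\|_W^2-j-u-2\omega\big)\ge u\pi^2 .
\]
By Lemma~\ref{lem:conc}(c) at the threshold $j+u$, the left side has expectation at most $3\omega$. Hence $\PP(A)\le(\E\pi^2)^{1/2}\le(3\omega/u)^{1/2}=\delta/2$.
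\end{proof}

\paragraph{Construction.} Rescale so that $s_+=1$, and put
\[
  T=\frac{\delta}{10\,\omega},\qquad \ell=\log\frac2\alpha,\qquad
  \bar\tau=\tau+2\omega(\sqrt\ell+\ell).
\]
Let $f_t$ be the density of $\Pi*\Nor(0,I_n+tW)$, and let $v_t=\nabla\log f_t$. Move the observation along
\begin{equation}\label{eq:flow}
  \dot y_t=-\tfrac12Wv_t(y_t),\qquad y_0=y,\qquad 0\le t\le T .
\end{equation}
This is the probability flow used in diffusion models \citep{song2021}. Record the average score and the log Jacobian,
\[
  \bar v=\frac1T\int_0^Tv_t(y_t)\,dt,\qquad w=\log\det\frac{\partial y_T}{\partial y},
\]
and define
\begin{equation}\label{eq:Q}
  Q(c,s)=s\bar\tau-\frac{4cs}{T}(w-\ell)+c^2\|\bar v\|_W^2+\frac{cT}{2}\|W\bar v\|^2 .
\end{equation}
Let $\hat c$ be the smallest minimiser of $\max_{s\in\I}Q(c,s)$ over $c\in\I$. The \emph{flow ball} has
\[
  \hat\theta=y+\hat c\,\bar v,\qquad R^2=\max_{s\in\I}Q(\hat c,s)_+ .
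\]

\begin{theorem}[Attainment]\label{thm:upper}
Let $\Pi$ be any prior.

\textbf{(a) Coverage.} The flow ball is honest at level $\alpha$.

\textbf{(b) Radius.} If $y$ has density $f$, then for every $r\ge0$,
\[
  \PP\Big(V\le r,\ \ R^2>r+60\,\delta^{-1}\log(2/\alpha)\,s_+\omega\Big)\le\delta .
\]
\end{theorem}

\begin{proof}
Keep $s_+=1$. At time $t$ we use \eqref{eq:notation} with prior $\Pi$ and $C=I_n+tW$. Write $\varphi_C$ for the $\Nor(0,C)$ density and $h_t(y)=\E[h\mid y]$.

\emph{The flow.} Jensen's inequality gives
\[
  \exp(v_t^\top Cv_t/2)\le\E[\exp(\xi^\top C\xi/2)\mid y]=\varphi_C(0)/f_t(y).
\]
Also $f_t(y)\ge c_0e^{-\|y\|^2}$ on $[0,T]$ for some $c_0>0$, since $\Pi$ charges a bounded set. The smooth field $v_t$ therefore grows at most linearly, and \eqref{eq:flow} defines diffeomorphisms of $\R^n$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:derivs}
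  \partial_t\log f_t=\tfrac12h_t,\qquad
  \nabla v_t=\Cov(\xi\mid y)-C^{-1},\qquad
  \partial_tv_t=\tfrac12\Cov(\xi,h\mid y)-C^{-1}Wv_t .
\end{equation}
Let $J_t=\|v_t(y_t)\|_W^2$, and let $w_t$ be the log Jacobian at time $t$. By Liouville's formula,
\begin{equation}\label{eq:wdot}
  \dot w_t=-\tfrac12\tr(W\nabla v_t)=\tfrac12\big(J_t-h_t(y_t)\big)=-\frac{d}{dt}\log f_t(y_t).
\end{equation}
Thus $y_t$ has density $f_t$ whenever $y$ has density $f$.

\emph{Coverage.} Fix any $\theta$ and any positive $s\in\I$, and let $y\sim\Nor(\theta,sI_n)$. The change of variables $y\mapsto y_T$ shows that
\begin{equation}\label{eq:evalue}
  \E\exp\Big\{w-\frac{\|y_T-\theta\|^2-\|y-\theta\|^2}{2s}\Big\}=1 .
\end{equation}
The exponent is therefore at most $\ell$ with probability at least $1-\alpha/2$. Since $y_T-y=-TW\bar v/2$, this event is
\[
  \langle\bar v,\theta-y\rangle_W\ge\frac{2s}{T}(w-\ell)-\frac T4\|W\bar v\|^2 .
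\]
For a standard Gaussian vector $Z$, \citet[Lemma~1]{lm2000} give
$\PP(Z^\top WZ>\tau+2\omega\sqrt\ell+2\|W\|_{\rm op}\ell)\le e^{-\ell}$.
Hence $\|\theta-y\|_W^2\le s\bar\tau$ with probability at least $1-\alpha/2$. On both events, expanding the square gives
\[
  \|\theta-y-c\bar v\|_W^2\le Q(c,s)\qquad\text{for all }c\ge0 .
\]
If $s=0$, then $y=\theta$ and this inequality holds surely. Taking $c=\hat c$ proves (a).

\emph{Reduction to the score.} From now on $y$ has density $f$. Let $\bar J$ and $\bar h$ be the averages of $J_t$ and $h_t(y_t)$ over $[0,T]$. By \eqref{eq:wdot}, $2w/T=\bar J-\bar h$. By convexity, $\|\bar v\|_W^2\le\bar J$. For $c,s\in\I$ it follows that
\[
  Q(c,s)\le s\tau-2cs\bar J+c^2\bar J+(\bar\tau-\tau)+\frac{4\ell}{T}+G,
  \qquad G=2|\bar h|+\frac T2\|W\bar v\|^2 .
\]
Choose $c\in\I$ to maximise $c\tau-c^2\bar J$. The first-order condition is $(\tau-2c\bar J)(s-c)\le0$ for all $s\in\I$. So the first three terms sum to at most $\Lambda(\bar J)$. Since $\ell\ge1$,
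\begin{equation}\label{eq:Rbound}
  R^2\le\big(\Lambda(\bar J)+44\,\ell\omega/\delta+G\big)_+ .
\end{equation}
By \eqref{eq:moments}, $\E G\le2\sqrt2\,\omega+T\omega^2/2\le3\omega$. Thus $G\le6\omega/\delta$ except with probability $\delta/2$.

\emph{Crossing a threshold.} If the event $V\le r$ is nonempty, it equals $\{J_0\ge j\}$, where $j$ is the least nonnegative number with $\Lambda(j)\le r$. We show that $J_t$ rarely falls from $j$ to $j-2\omega$. From \eqref{eq:flow} and \eqref{eq:derivs},
\[
  \dot J_t=\Cov(X,h\mid y)-S-b,
  \qquad\text{so}\qquad
  |\dot J_t|\le\tfrac32S+\tfrac12\E[h^2\mid y]+b ,
\]
with the right sides evaluated at $(t,y_t)$. Let $k$ be the symmetric triangular density on $[j-2\omega,j]$, whose maximum is $1/\omega$. A path that crosses this interval has $\int_0^Tk(J_t)|\dot J_t|\,dt\ge1$. Because $y_t$ has density $f_t$, Lemma~\ref{lem:conc}(b) and \eqref{eq:moments} give
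\[
  \PP\Big(J_0\ge j,\ \min_{t\le T}J_t\le j-2\omega\Big)
  \le T\Big(\frac32\cdot\frac{3\omega}{2}+\omega+\omega\Big)\le\frac\delta2 .
\]
On $\{V\le r\}$, outside the two exceptional events, $\bar J\ge j-2\omega$ and hence $\Lambda(\bar J)\le r+2\omega$. Then \eqref{eq:Rbound} gives $R^2\le r+52\,\ell\omega/\delta$.
\end{proof}

\paragraph{Optimality.} Let $R'$ be the radius of any competing ball, computed from any number of independent realisations. Suppose only that it has coverage $1-\alpha$ on average under each $\PP_s$, $s\in\I$. Apply Theorem~\ref{thm:lower} to its centre. When the observations have density $f$, the two theorems give, for all $r\ge0$,
\begin{equation}\label{eq:opt}
  \PP(R^2>r+\Delta)\le\PP(R'^2>r)+\alpha+2\delta,
  \qquad \Delta=\big(40\delta^{-2}+60\delta^{-1}\ell\big)s_+\omega .
\end{equation}
With known noise they also give
\[
  \PP(R^2>r+\Delta)\le\PP_{s_+}\big(\|m-\theta\|_W^2>r\big)+2\delta .
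\]
The honest radius then matches the error of the posterior mean. For $W=I_n$ the order of $\Delta$ in this last bound cannot be reduced. A point prior has zero Bayes error, while honest balls need squared radius of order $\sigma^2\sqrt n$ \citep{li1989}.

\paragraph{Imperfect fits.} Part (a) uses only a change of variables. It remains true with any smooth field of at most linear growth in place of $v_t$, such as a learned score. In part (b), an observation law within total variation $\eta$ of $f$ adds at most $\eta$ to the probability. So a good fit to the observation law does certify the error bound $V$ for the centre of the flow ball, up to the remainder. This holds for any true field law, provided $s\in\I$.

\paragraph{Basis-restricted priors.} Take $W=I_n$, $s_-=0$ and a diffuse Gaussian prior on a subspace of codimension $p$. Let $P_\perp$ project onto the complement. To leading order $v=-P_\perp y/s_+$ and $\kappa=p/n$. Absorption is then harmful when $p>n/2$. In that case the optimal centre is $y-\frac{n}{2p}P_\perp y$ and the squared radius is $n^2s_+/(4p)$. For a small basis, the segment from the fit to the data is a diameter of this ball.

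\section{Learned Models and Arbitrary Estimators}\label{sec:learn}

Repeated realisations supply both inputs of the flow ball. Let $y_1,\dots,y_N,y$ be independent observations with a common field law and a common positive noise variance, both unknown. Let $s^\star$ be the largest $s$ for which their law can be written as $\Pi*\Nor(0,sI_n)$. Let $V^\star$ be \eqref{eq:V} for their true density and the interval $[0,s^\star]$.

\begin{corollary}[No knowledge of the prior or the noise]\label{cor:learn}
There is a ball, computed from $y_1,\dots,y_N,y$ alone, that contains the signal $\theta$ behind $y$ with probability at least $1-\alpha$. This holds for every $N$, every field law and every positive noise variance. At fixed $n$ and a fixed law, for every $r\ge0$,
\[
  \limsup_{N\to\infty}\PP\Big(V^\star\le r,\ \ R^2>r+70\,\delta^{-1}\log(4/\alpha)\,s^\star\omega\Big)\le\delta .
\]
Every ball with the same coverage guarantee satisfies, at every $N$ and every $r>0$,
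\[
  \PP\big(V^\star\ge r,\ R^2\le r-40\,\delta^{-2}s^\star\omega\big)\le\alpha+\delta .
\]
\end{corollary}

Appendix~\ref{app:learn} gives the construction. Since Theorems~\ref{thm:lower} and~\ref{thm:upper} hold for all priors, a minimax argument can also remove the prior altogether. Write $\PP_s^x$ for the law \eqref{eq:family} when $\Pi$ is the point mass at $x$. For a measurable estimator $g$, put
\[
  \beta_g(x,r)=\sup_{s\in\I}\PP_s^x\big(\|g(y)-\theta\|_W^2>r\big).
\]
With known noise this is the probability, at the signal $x$, that the squared error of $g$ exceeds $r$.

\begin{theorem}[Every estimator can be matched]\label{thm:any}
There is an absolute constant $K$ with the following property. For every measurable $g$ there is a randomised ball, honest at level $\alpha$, such that
\[
  \PP_{s_+}^x\Big(R^2>r+K\delta^{-2}\log(n/\alpha)\,s_+\omega\Big)\le\beta_g(x,r)+\delta
  \qquad\text{for all }x\in\R^n,\ r\ge0 .
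\]
Conversely, the centre $g$ of any honest ball satisfies $\beta_g(x,r)\le\PP_{s_+}^x(R^2>r)+\alpha$.
\end{theorem}

\begin{proof}
The converse holds because the law of $y$ under $\PP_s^x$ does not depend on $s$. For the main claim take $s_+=1$ and $\alpha'=\alpha/(8n)$. Let $\Delta$ be as in \eqref{eq:opt}, at level $\alpha'$.

\emph{One threshold and a finite set.} Fix $r$ and a finite set $\Theta\subset\R^n$. To each randomised ball that is honest at level $\alpha'$, attach the vector
\[
  \big(\PP_1^x(R^2>r+\Delta)-\beta_g(x,r)\big)_{x\in\Theta}.
\]
These vectors form a convex set. For any prior $\Pi$ on $\Theta$, apply Theorems~\ref{thm:lower} and~\ref{thm:upper} at the threshold $r+40\omega/\delta^2$. They show that the vector of its flow ball has $\Pi$-average at most $2\delta$. Some vector in the set therefore has all entries below $3\delta$. Otherwise a hyperplane would separate the set from that open orthant, and its normal would be a prior under which every average is at least $3\delta$.

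\emph{A bounded set.} Split a bounded set into finitely many cells of diameter at most $\delta$. In each cell choose a point where $\beta_g(\cdot,r)$ is within $\delta$ of its infimum over the cell. Apply the first step to these points. The laws $\Nor(x,I_n)$ within a cell differ by at most $\delta$ in total variation. Hence $\PP_1^x(R^2>r+\Delta)\le\beta_g(x,r)+5\delta$ on the whole set.

\emph{All thresholds.} Build one such ball for each $r=i\omega$ with $0\le i\le\lceil\tau/\omega\rceil$. Add the ball centred at $y$ with squared radius $\bar\tau$, also at level $\alpha'$. There are at most $4n$ balls, so the smallest is honest at level $\alpha/2$. For $r\le\tau$, round $r$ up to the grid and use that $\beta_g$ is nonincreasing in $r$. For $r>\tau$, use the last ball. The bound now holds for all $r$, with $\Delta+\omega$ in place of $\Delta$.

\emph{All signals.} Tile $\R^n$ by cubes of side $L$, shifted by an independent vector uniform on $[0,L)^n$. For each cube, prepare the preceding procedure for the bounded union of its possible positions. Run the procedure of the cube containing $y$. For large $L$, this cube also contains $\theta$ with probability at least $1-\min(\alpha/2,\delta)$, uniformly in $\theta$ and $s\le1$. At fixed $\theta$, the index of the cube containing $\theta$ is independent of $y$. The resulting ball is thus honest at level $\alpha$ and obeys the radius bound with $6\delta$. Replace $\delta$ by $\delta/6$.
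\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Absorption and credible sets.} \citet{gg2026} identified absorption for basis-restricted, conditionally Gaussian priors, and noted that isotropic Gaussian energy escapes their test. The family \eqref{eq:family} is that ambiguity for a general prior. \citet{knapik2011} and \citet{szabo2015} studied the frequentist coverage of credible balls from Gaussian priors, under smoothness or tail conditions on the truth.

\paragraph{Honest confidence balls.} \citet{li1989} found the limit $\sigma n^{1/4}$ on the radius. \citet{bd1998} treated modulation estimators, and \citet{cl2006} treated Besov bodies. Closest to our noise model is \citet{baraud2004}, who adapted to collections of linear subspaces and showed that uncertainty about the variance forces a larger radius. \citet{rv2006} allowed an arbitrary centre by splitting the data. The centre then sees more noise, which can change the leading term of its error. The ball of Theorem~\ref{thm:any} is compared with the estimator at the original noise level.

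\paragraph{Error estimation without ground truth.} The identity $\E_s\|y+cv-\theta\|_W^2=s\tau+(c^2-2cs)\E J$ is classical \citep{brown1971,stein1981}. \citet{bz2021} bounded the fluctuations of Stein's risk estimate through the Jacobian of the estimator. That bound gives the order $\sqrt n$ for estimators with bounded Lipschitz constant and residual of order $\sqrt n$. \citet{tachella2025} used denoisers $y+cv$ for learning at an unknown noise level. \citet{everink2025} and \citet{aldridge2026} calibrate conformal sets without ground truth by substituting an estimate of the error. \citet{sa2026} study the directions that the operator does not see, where reference fields are needed.

\paragraph{Sources of the tools.} Identity \eqref{eq:evalue} has the form used in targeted free energy perturbation \citep{jarzynski2002}. Integration by parts with two posterior draws is the standard route to overlap concentration in statistical physics, usually after averaging over a perturbation of the model \citep{bm2019}. Lemma~\ref{lem:conc} needs no perturbation. The upper confidence bound on $s^\star$ follows the one-sided method of \citet{donoho1988}.

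\paragraph{What is new.} To our knowledge, the radius law \eqref{eq:V} with matching bounds for all priors is new, as are the flow ball and the comparison in Theorem~\ref{thm:any}. We know of no earlier version of the bounds at this generality even for known noise.

\section{Discussion and Limitations}

Formula \eqref{eq:V} also gives the value of outside information about the noise. By concavity in $s$, the excess of $V$ over the reported error $s_+\tau(1-\kappa)$ is at most $(s_+-s_-)\tau(2\kappa-1)_+$. For bounded $\kappa$, a calibration of the variance to relative accuracy $\omega/\tau$ reduces this excess to the order of the remainder.

The results concern balls in a quadratic norm. Coverage holds for any $B$, but the radius bounds say little when $\tau/\omega$ is small, as for a single point value or a severely ill-posed inverse. Nothing is claimed about the component of the field in $\ker H$. The lower bound admits every field law, and a known smoothness constraint could exclude the laws \eqref{eq:family}.

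The flow ball requires the scores $v_t$ and an exact log Jacobian. We have not analysed numerical error and report no experiments. Corollary~\ref{cor:learn} gives no rate in $N$. Theorem~\ref{thm:any} is an existence result, and its ball need not be centred at $g$. We do not know whether its logarithm is necessary.

\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

This appendix proves the concentration bounds used in Sections~\ref{sec:absorb} and~\ref{sec:radius}.

The kernel $\varphi=\varphi_C(y-\theta)$ satisfies $\nabla_y\varphi=\xi\varphi$ and $\nabla_y\cdot(W\xi\,\varphi)=h\varphi$. For $F=F(\theta,y)$ these give
\begin{align}
  \nabla_y\E[F\mid y]&=\E[\nabla_yF\mid y]+\Cov(F,\xi\mid y),\label{eq:diff}\\
  \E[hF]&=-\E\big[(W\xi)^\top\nabla_yF\big].\label{eq:ibp}
\end{align}
Each function used below is continuously differentiable in $y$. It and its gradient are bounded by polynomials in $\|\xi\|$ and conditional moments of $\|\xi\|$. These have all moments by Jensen's inequality. So \eqref{eq:ibp} holds at almost every fixed $\theta$ and may be integrated. No moment of the prior is needed.

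\emph{Parts (a) and (b).} By \eqref{eq:diff}, $\nabla v=\Cov(\xi\mid y)-C^{-1}$. Hence $(Wv)^\top\nabla J=2(S-b)$. Let $\phi$ have a bounded continuous derivative. Taking $F=\phi(J)$ in \eqref{eq:ibp} and conditioning on $y$ gives
\[
  \E[\phi'(J)S]=\E[\phi'(J)b]-\tfrac12\E[h\phi(J)] .
\]
For $\phi(x)=x$, the bounds \eqref{eq:moments} give $\E S\le\omega^2+\frac{\sqrt6}{2}\tau\omega\le3\tau\omega$, which is (a). For (b), let $\phi$ be the distribution function of $k$. Since $\E h=0$ and $|\phi-1/2|\le1/2$, we have $|\E[h\phi(J)]|\le\omega/\sqrt2$. The first term on the right is at most $\omega^2\|k\|_\infty$, and (b) follows.

\emph{Part (c).} Now $\xi=\theta-y$ and $\xi'=\theta'-y$, where $\theta'$ is a fresh posterior draw. Put $q=\langle\xi,\xi'\rangle_W$, so that $\E[q\mid\theta,y]=X$. Let $\phi$ be the distribution function of the symmetric triangular density on $[j,j+2\omega]$. Apply \eqref{eq:ibp} to $F=\E[\phi(q)\mid\theta,y]$, and compute $\nabla_yF$ by applying \eqref{eq:diff} to $\theta'$. This yields
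\[
  \E\Cov\big(\phi(q),q\mid\theta,y\big)
  =\E\big[\phi'(q)\,(W\xi)^\top W(\xi+\xi')\big]-\E[h\phi(q)]
  \le2\omega+\frac{\omega}{\sqrt2}\le3\omega .
\]
Here we used $0\le\phi'\le1/\omega$ and $\E\|W\xi\|^2=\E\|W\xi'\|^2=\omega^2$. The left side equals $\E[(\phi(q)-\phi(X))(q-X)]$. This integrand is nonnegative. Where $X\le j$ and $q\ge j+2\omega$, it equals $q-X$ and so is at least $q-j-2\omega$. This proves (c). \qed

\section{Proof of Corollary~\ref{cor:learn}}\label{app:learn}

This appendix builds the learned model of Section~\ref{sec:learn}. Write $P^\star$ for the law of the observations.

\emph{Compactness.} Suppose that $\Pi_i*\Nor(0,s_iI_n)$ converges weakly to $P^\star$. The $s_i$ are bounded, because otherwise the mass of every bounded set would tend to zero along a subsequence. The $\Pi_i$ are then tight, and every limit point $(\Pi,s)$ is a decomposition of $P^\star$. In particular $s^\star$ is finite and attained. Its prior $\Pi^\star$ is unique, by characteristic functions.

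\emph{Construction.} Let $d$ be the supremum distance between distribution functions on $\R^n$, and let $P_N$ be the empirical law of $y_1,\dots,y_N$. Orthants form a Vapnik--Chervonenkis class, so $\E\,d(P_N,P^\star)\le c_n/\sqrt N$ with $c_n$ depending only on $n$ \citep[Section~2.14]{vw1996}. Put $\eta_N=2c_nN^{-1/4}/\alpha$. The event $E_N=\{d(P_N,P^\star)\le\eta_N\}$ has probability at least $1-\alpha N^{-1/4}/2$.

Enumerate the pairs $(\Pi,s)$ in which $s>0$ is rational and $\Pi$ has finitely many atoms, with rational locations and weights. Call a pair feasible if $d(\Pi*\Nor(0,sI_n),P_N)\le2\eta_N$. Return $\R^n$ if no pair is feasible or the feasible variances are unbounded. Otherwise take the first feasible pair $(\Pi_N,s_N)$ whose variance is within $1/N$ of their supremum. Return the flow ball at level $\alpha/2$ for the prior $\Pi_N$, with $s_-=0$ and $s_+=s_N+1/N$.

\emph{Coverage.} On $E_N$, all listed pairs close enough to $(\Pi^\star,s^\star)$ are feasible. Hence $s_+\ge s^\star$ whenever a flow ball is returned, and $s^\star$ is at least the true variance. Theorem~\ref{thm:upper}(a), applied given $y_1,\dots,y_N$, bounds the total miscoverage by $\alpha$.

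\emph{Radius.} Take any sequence of samples in $E_N$ with $N\to\infty$. Any sequence of feasible laws converges weakly to $P^\star$. By the compactness step, the feasible variances are eventually bounded, $s_+\to s^\star$, and $\Pi_N$ converges weakly to $\Pi^\star$. The fitted densities and their gradients therefore converge pointwise. So the fitted $V$ tends to $V^\star$ pointwise, and the fitted law tends to $P^\star$ in total variation by Scheff\'e's lemma.

Theorem~\ref{thm:upper}(b), at the threshold $r+s^\star\omega$, now gives the stated limit conditionally on the samples. The sequence was arbitrary and $\PP(E_N)\to1$, so the limit also holds unconditionally.

\emph{Lower bound.} Apply Theorem~\ref{thm:lower} to the centre of the competing ball, with prior $\Pi^\star$ and interval $[0,s^\star]$. Under the resulting $\PP_s$, all observations have law $P^\star$, and the ball misses with probability at most $\alpha$. \qed

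\end{document}
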